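\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{defn}[equation]{Definition}
\newtheorem{rmk}[equation]{Remark}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hphi}{\widehat{\phi}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ts}[1]{\textsc{#1}}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\Tr}{Tr}

\title{Tensor Free Convolution Powers, the Jones Index\\ and the Signature of the Free Brownian Bridge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

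\begin{abstract}
\noindent Take a family of random variables in an $r$-fold tensor product of tracial von Neumann algebras, and add $n$ copies of it that are free in each tensor factor. The joint moments of the sums are polynomials in $n$. We determine the real $t\geq0$ at which these polynomials form a non-commutative distribution for every family. For $r=2$ they are $0$ and the values of the Jones index, and for $r\geq 3$ they are the integers. Applying this notion of convolution power to the array of free copies of one element, we characterise the infinitely divisible elements of the tensor product and find all powers of the signature of the free Brownian bridge. Its second component has a $t$-th power exactly when $t\geq1$ or $t=\cos(\pi/n)$, $n\geq2$. Its higher components have only integer powers.
\end{abstract}

\section{Introduction}

The subject of this note is the set of real numbers $t$ for which one can add up ``$t$ free copies'' of a random variable that lives in a tensor product.

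In classical probability a Bernoulli law has only integer convolution powers. By contrast \ts{Nica--Speicher} \cite{NS96} proved that every joint distribution has a free convolution power of every real order $t\geq1$. The corresponding operator-valued question was settled by \ts{Shlyakhtenko} \cite{Shl}.

In \cite{Ort} \ts{Ortmann} studies the second component of the signature of the free Brownian bridge, based on a construction of \ts{Capitaine--Donati-Martin} \cite{CDM}. He expands it in free standard semicirculars $\xi_n,\eta_n$. For the bridge on $[0,1]$ the expansion reads
\begin{align}\label{Eq:Z}
Z=\frac1{2\pi}\sum_{n=1}^\infty\frac1n\,(\xi_n\otimes\eta_n-\eta_n\otimes\xi_n).
\end{align}
He relates $Z$ to meanders and argues that it is freely infinitely divisible. The argument rests on a lemma \cite[Section 4.2]{Ort} asserting that the elementary tensors in (\ref{Eq:Z}) are free, and they are not. If $x=\xi_1\otimes\eta_1$ and $y=\xi_2\otimes\eta_2$ then $x^2y^2x^2y^2$ has expectation $9$, whereas freeness would give $7$. See \ts{Collins--Gaudreau Lamarre} \cite{CL} for general results of this kind.

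The summands of (\ref{Eq:Z}) are free in each tensor factor, or \emph{leg}, separately. This suggests asking about divisibility for a different addition. If $x\in\A^{\otimes r}$ and $\iota_1,\iota_2,\ldots$ embed $\A$ as free subalgebras of a larger algebra, put
\begin{align}\label{Eq:Sum}
x^{(n)}=\sum_{i=1}^n(\iota_i\otimes\cdots\otimes\iota_i)(x).
\end{align}
This is a sum of $n$ \emph{tensor free} copies of $x$ in the sense of \ts{Nechita--Park} \cite{NP}; see also \ts{Collins--Gurau--Lionni} \cite{CGL}. It describes sums of independent random matrices that are invariant under local unitary conjugation. Central limit theorems for it are proved by \ts{Lancien--Oliveira Santos--Youssef} \cite{LSY} and in \cite{NP}.

For a family $(x_a)$, the joint moments of $(x_a^{(n)})$ are polynomials in $n$. We say that the family \emph{has a $t$-th power} if the values of these polynomials at $t$ are again the joint moments of self-adjoint operators. Our main result, Theorem~\ref{Thm:Main}, is that all self-adjoint families with $r$ legs have a $t$-th power if and only if $t$ belongs to
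\begin{align}\label{Eq:Lambda}
\Lambda_r=\begin{cases}
\{0\}\cup[1,\infty)&\text{if } r=1,\\
\{4\cos^2(\pi/n)\colon n=2,3,\ldots\}\cup[4,\infty)&\text{if } r=2,\\
\{0,1,2,\ldots\}&\text{if } r\geq3.
\end{cases}
\end{align}
The first line is the theorem of \ts{Nica--Speicher}. The second consists of $0$ and the possible indices of subfactors found by \ts{Jones} \cite{Jones}. From three legs on we recover the classical answer.

The distribution of a single $x$ does not determine that of $x^{(n)}$. What does determine it is the joint distribution of the \emph{array} of $x$, that is, of all the copies $(\iota_{c_1}\otimes\cdots\otimes\iota_{c_r})(x)$. Let $G(x)$ be the set of $t$ for which this array has a $t$-th power. We show that $G(x)=\Lambda_2$ for almost every Hermitian $x\in M_d\otimes M_d$ when $d\geq3$. We also show that $G(x)$ contains arbitrarily small positive numbers only if $x$ is a sum of freely infinitely divisible terms, each acting on a single leg (Theorem~\ref{Thm:ID}). For the components $S_2=Z,S_3,S_4,\ldots$ of the signature of the free Brownian bridge we obtain (Theorems~\ref{Thm:Z} and~\ref{Thm:Sr})
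\begin{align*}
G(Z)=\{\cos(\pi/n)\colon n=2,3,\ldots\}\cup[1,\infty),\qquad G(S_r)=\{0,1,2,\ldots\}\quad(r\geq3).
\end{align*}

The closest earlier results concern meanders. \ts{Nica} \cite{Nica} realised the meander polynomials at an integer $n$ as the moments of $(s\otimes s)^{(n)}$ with $s$ semicircular. \ts{Curran--Jones--Shlyakhtenko} \cite[Proposition 3.1]{CJS} had shown, using planar algebras, that these polynomials are moments at the modulus of any subfactor planar algebra. Proposition~\ref{Prop:Semi} below is a version of their positivity theorem with several semicirculars. Our contributions are the existence theorem for arbitrary elements and the converse statements. We borrow the interpolation of partition calculus in the dimension from \ts{Deligne} \cite{Del}, and the use of antisymmetrisers to force integrality from \ts{Doplicher--Haag--Roberts} \cite{DHR}.

All our non-existence statements are about joint distributions. We do not determine when the interpolated moments of one operator alone are those of a measure. Nor do we decide whether the spectral measure of $Z$ is infinitely divisible for the ordinary free convolution $\boxplus$.

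\section{Tensor Free Probability}

We collect the definitions and the known results that will be needed. For free cumulants and non-crossing partitions we refer to \cite{NS}.

\subsection{Cumulants and Convolution Powers}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\phi$. The von Neumann tensor power $\A^{\otimes r}$ carries the state $\hphi=\phi^{\otimes r}$. A \emph{limit} in such an algebra will mean the $L^2$-limit of a sequence that is bounded in operator norm. By Kaplansky's density theorem every (self-adjoint) element is a limit of (self-adjoint) elements of the algebraic tensor product.

Write $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. Let $\iota_c$, $c\in\N$, be the embeddings of $\A$ into the free product of countably many copies of $(\A,\phi)$. We call $c$ a \emph{colour}, and for $c\in\N^r$ we put $\iota_c=\iota_{c_1}\otimes\cdots\otimes\iota_{c_r}$. Given $c(1),\ldots,c(k)\in\N^r$, let $\ker c_j$ be the partition of $\{1,\ldots,k\}$ into level sets of $v\mapsto c_j(v)$.

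The number of blocks of a partition $\pi$ is $|\pi|$. Joins are always taken in the lattice of \emph{all} partitions. For $\bpi=(\pi_1,\ldots,\pi_r)\in\NC(k)^r$ we call the blocks of $\pi_1\vee\cdots\vee\pi_r$ the \emph{components} of $\bpi$, and denote their number by $\#\bpi$.

Let $\phi_\pi$ and $\kappa_\pi$ be the multiplicative moment and free cumulant functionals of $\A$. On elementary tensors define the $k$-linear maps
\begin{align*}
\phi_{\bpi}=\phi_{\pi_1}\otimes\cdots\otimes\phi_{\pi_r},\qquad \kappa_{\bpi}=\kappa_{\pi_1}\otimes\cdots\otimes\kappa_{\pi_r}.
\end{align*}
If the colours are chosen with $\ker c_j=\pi_j$ for all $j$, then freeness gives
\begin{align*}
\phi_{\bpi}[x_1,\ldots,x_k]=\hphi\big(\iota_{c(1)}(x_1)\cdots\iota_{c(k)}(x_k)\big).
\end{align*}
This formula extends $\phi_{\bpi}$ to $\A^{\otimes r}$. The extension is bounded by $\prod\|x_v\|$ and is continuous under limits. We extend $\kappa_{\bpi}$ by M\"obius inversion in each leg. For $t\geq0$ put
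\begin{align*}
\mu_t[x_1,\ldots,x_k]=\sum_{\bpi\in\NC(k)^r}t^{\#\bpi}\,\kappa_{\bpi}[x_1,\ldots,x_k].
\end{align*}

\begin{lem}\label{Lem:Basic}
The multilinear maps $\mu_t$ have the following properties.
\begin{enumerate}
\item They are continuous under limits, and $|\mu_t[x_1,\ldots,x_k]|\leq(64^r\max(1,t))^k\prod\|x_v\|$.
\item For $n\in\N$ we have $\mu_n[x_1,\ldots,x_k]=\hphi\big(x_1^{(n)}\cdots x_k^{(n)}\big)$.
\item For all $c(1),\ldots,c(k)\in\N^r$,
\begin{align*}
\mu_t[\iota_{c(1)}x_1,\ldots,\iota_{c(k)}x_k]=\sum_{\bpi\colon\pi_j\leq\ker c_j\ \forall j}t^{\#\bpi}\,\kappa_{\bpi}[x_1,\ldots,x_k].
\end{align*}
\end{enumerate}
\end{lem}

\begin{proof}
Both $|\NC(k)|$ and the M\"obius function of $\NC(k)$ are bounded by $4^k$, which gives (1). It is now enough to check (2) and (3) on elementary tensors. There (3) is the vanishing of mixed free cumulants, applied in each leg. For the same reason the right side of (2) is the sum of $\kappa_{\bpi}[x_1,\ldots,x_k]$ over all $\bpi$ and all maps $\{1,\ldots,k\}\to\{1,\ldots,n\}$ that are constant on the components of $\bpi$. There are $n^{\#\bpi}$ such maps.
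\end{proof}

An identity that is polynomial in $t$ and holds for $t\in\N$ holds for all $t$. So (2) shows that $\mu_t$ is tracial and Hermitian, and that it does not change when we add a leg in which all arguments equal $1$.

\begin{defn}
A family $(x_a)$ of self-adjoint elements of $\A^{\otimes r}$ \emph{has a $t$-th power} if the unital linear functional
\begin{align*}
\mu_t(X_{a_1}\cdots X_{a_k})=\mu_t[x_{a_1},\ldots,x_{a_k}]
\end{align*}
on polynomials in non-commuting self-adjoint variables $X_a$ satisfies $\mu_t(Q^*Q)\geq0$ for all $Q$. The \emph{array} of a self-adjoint $x\in\A^{\otimes r}$ is the family $(\iota_cx)_{c\in\N^r}$, and $G(x)$ is the set of $t\geq0$ for which the array has a $t$-th power.
\end{defn}

If the $t$-th power exists then, by the GNS construction and the bound in Lemma~\ref{Lem:Basic}(1), $\mu_t$ is the joint distribution of bounded self-adjoint operators in a tracial von Neumann algebra. Every family has a $t$-th power for $t\in\N_0$.

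\begin{rmk}\label{Rmk:Closure}
By multilinearity and continuity, a family with a $t$-th power keeps this property when we adjoin real linear combinations of its members, or limits of them.
\end{rmk}

Let $E_j$ be the map that applies $a\mapsto\phi(a)1$ in leg $j$. We call $x$ \emph{fully centred} if $E_jx=0$ for all $j$. Every $x$ is the sum, over $I\subseteq\{1,\ldots,r\}$, of the elements
\begin{align*}
x_I=\prod_{j\in I}(1-E_j)\prod_{j\notin I}E_j\,x.
\end{align*}
For $I\neq\emptyset$ we may regard $x_I$ as a fully centred element of $\A^{\otimes I}$. This does not affect $G(x_I)$.

\begin{lem}\label{Lem:Parts}
For self-adjoint $x$ we have $G(x)\subseteq G(x_I)$ for every $I$.
\end{lem}

\begin{proof}
Let $y\in\A^{\otimes r}$ and fix all colours except $c_j$. As $c_j$ varies, the elements $\iota_c(y-E_jy)$ are orthogonal in $L^2$ and $\iota_c(E_jy)$ does not change. Hence $\iota_c(E_jy)$ is the limit of $N^{-1}\sum_{c_j=1}^N\iota_c(y)$. Now use Remark~\ref{Rmk:Closure} repeatedly.
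\end{proof}

\subsection{Gram Matrices of Non-Crossing Partitions}

Let $\NC_2(2k)$ be the set of non-crossing pairings of $2k$ points, and put
\begin{align*}
\D=\{2\cos(\pi/n)\colon n=2,3,\ldots\}\cup[2,\infty),\qquad\J=\{\delta^2\colon\delta\in\D\}=\Lambda_2.
\end{align*}

\begin{thm}[\ts{Jones} \cite{Jones}, \ts{Wenzl} \cite{Wenzl}]\label{Thm:Gram}
Let $\delta,t\geq0$.
\begin{enumerate}
\item The matrices $(\delta^{|\rho\vee\sigma|})_{\rho,\sigma\in\NC_2(2k)}$ are positive semidefinite for all $k$ if and only if $\delta\in\D$.
\item The matrices $(t^{|\rho\vee\sigma|})_{\rho,\sigma\in\NC(k)}$ are positive semidefinite for all $k$ if and only if $t\in\J$.
\end{enumerate}
\end{thm}

Part (1) is the criterion for positivity of the Markov trace on the Temperley--Lieb algebras; see \cite{DGG} for the description by pairings. Part (2) is an equivalent form of it. The bijection $\rho\mapsto\tilde\rho$ from $\NC(k)$ to $\NC_2(2k)$ that replaces each block by the boundary of its thickening satisfies $|\tilde\rho\vee\tilde\sigma|=2|\rho\vee\sigma|+k-|\rho|-|\sigma|$, by Euler's formula. So for $t=\delta^2>0$ the two matrices are congruent by a diagonal matrix.

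\section{Existence of Powers with Two Legs}

In this section $r=2$. We write $\mu_n(Q^*Q)$ in a form whose positivity survives the passage from $n$ to $t$.

\begin{thm}\label{Thm:Exist}
If $t\in\J$ then every family of self-adjoint elements of $\A\otimes\A$ has a $t$-th power.
\end{thm}

\begin{proof}
By continuity we may assume that the elements $x_a$ lie in the algebraic tensor product. Let $\A^\circ=\ker\phi$, with the inner product given by $\phi$, and write $a^\circ=a-\phi(a)$. Fix $n\in\N$ and let $e_1,\ldots,e_n$ be the standard basis of $\C^n$. Let $\mathcal F$ be the algebraic full Fock space over $\A^\circ\otimes\C^n$, with vacuum $\Omega$. For $a\in\A$ define operators on $\mathcal F$ by $\lambda_i(a)\Omega=\phi(a)\Omega+a^\circ e_i$ and
\begin{align}\label{Eq:Rep}
\begin{split}
\lambda_i(a)(be_j\otimes w)={}&(1-\delta_{ij})\big(\phi(a)\,be_j\otimes w+a^\circ e_i\otimes be_j\otimes w\big)\\
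&+\delta_{ij}\big((ab)^\circ e_j\otimes w+\phi(ab)\,w\big).
\end{split}
\end{align}
The words in which neighbouring indices differ span an invariant subspace. On it $\lambda_i(a)$ is the usual action of $\iota_i(a)$ on the free product Hilbert space. Define $\Pi(a\otimes b)=\sum_i\lambda_i(a)\otimes\lambda_i(b)$ and extend linearly. By Lemma~\ref{Lem:Basic}(2),
\begin{align}\label{Eq:Norm}
\mu_n(Q^*Q)=\big\|Q\big((\Pi x_a)_a\big)\,\Omega\otimes\Omega\big\|^2.
\end{align}

The part of $\mathcal F\otimes\mathcal F$ in which the two words have lengths $p$ and $q$ is $W_{p,q}\otimes(\C^n)^{\otimes(p+q)}$, where $W_{p,q}=(\A^\circ)^{\otimes p}\otimes(\A^\circ)^{\otimes q}$. We list the indices of the first word in reverse order, followed by those of the second word. The initial indices of the two words are then adjacent. For $\rho\in\NC(p+q)$ let $T_\rho$ be the sum of all $e_{j_1}\otimes\cdots\otimes e_{j_{p+q}}$ with $j$ constant on the blocks of $\rho$. Thus $\langle T_\rho,T_\sigma\rangle=n^{|\rho\vee\sigma|}$.

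We claim that $\Pi(a\otimes b)(w\otimes T_\rho)$ is a finite sum of terms $n^{\epsilon}w'\otimes T_{\rho'}$, where $\epsilon\in\{0,1\}$, the partition $\rho'$ is non-crossing, and $\epsilon,w',\rho'$ do not depend on $n$.

To see this, multiply out the factor $1-\delta_{ij}$ in (\ref{Eq:Rep}). Each resulting term acts on the letters from $\A^\circ$ by a fixed linear map. On the indices it performs some of the following steps: it imposes $j=i$ on the initial index $j$; having imposed this, it deletes $j$; it prefixes $i$. Insert a new singleton $*$ into $\rho$ at the junction of the two words, to carry the summation index $i$. On either side of $*$ the three steps have the following effects:
\begin{itemize}
\item the block of $*$ is merged with the block of a neighbour of $*$;
\item a point other than $*$ is removed from the block of $*$;
\item a new point, next to $*$, is added to the block of $*$.
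\end{itemize}
Finally the sum over $i$ removes $*$. It produces a factor $n$ if $*$ is then a singleton, and a factor $1$ otherwise. None of these operations creates a crossing, so the claim follows.

By induction the vector in (\ref{Eq:Norm}) is a finite sum $\sum_{p,q,\rho}w_{p,q,\rho}(n)\otimes T_\rho$, where each $w_{p,q,\rho}$ is a polynomial with coefficients in $W_{p,q}$. Therefore
\begin{align}\label{Eq:Positive}
\mu_t(Q^*Q)=\sum_{p,q}\ \sum_{\rho,\sigma\in\NC(p+q)}\big\langle w_{p,q,\rho}(t),w_{p,q,\sigma}(t)\big\rangle\,t^{|\rho\vee\sigma|}
\end{align}
for $t\in\N$. Both sides are polynomials in the real variable $t$, so (\ref{Eq:Positive}) holds for all $t\geq0$. For $t\in\J$ every inner sum is non-negative by Theorem~\ref{Thm:Gram}(2).
\end{proof}

Bilinear expressions in semicirculars have more powers; compare \cite[Theorem 2.1]{CJS}.

\begin{prop}\label{Prop:Semi}
Let $(s(f))_{f\in\mathcal K}$ be a centred semicircular family indexed by a real Hilbert space, with covariance the inner product. If $x$ is a limit of real linear combinations of the elements $s(f)\otimes s(g)$, then $\D\subseteq G(x)$.
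\end{prop}

\begin{proof}
The array of $x$ consists of elements of the same kind, over a larger Hilbert space. So it suffices to treat families of finite real linear combinations of the $s(f)\otimes s(g)$. Repeat the previous proof on the full Fock space over $\mathcal K\otimes\C^n$, where the $i$-th copy of $s(f)$ acts as the sum of the creation and annihilation operators of $f\otimes e_i$.

On each side of $*$, every term now either prefixes $i$, or imposes $j=i$ and deletes $j$. The two sides together create a pair, move a point across the junction, or join the two points next to the junction and delete them. Hence only pairings occur in (\ref{Eq:Positive}), and Theorem~\ref{Thm:Gram}(1) applies.
\end{proof}

\section{Obstructions to the Existence of Powers}

Throughout this section $x\in\A^{\otimes r}$ is self-adjoint, fully centred and non-zero, and $t\in G(x)$. Let $H$ be the real Hilbert space obtained by completing the centred self-adjoint elements of $\A$ in $L^2$. We write $K$ for $x$ regarded as a vector in $H^{\otimes r}$.

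\subsection{Diagrams}

\begin{defn}
A \emph{diagram} is a tuple $D=(D_1,\ldots,D_r)$ of non-crossing partitions of a finite ordered set of \emph{vertices}, such that all blocks have at most three elements and no singleton of $D_j$ lies between two elements of a block of $D_j$. The singletons of $D_j$, numbered from left to right, are the \emph{open ends} in leg $j$. The \emph{type} of $D$ records the number of open ends in each leg.
\end{defn}

Two diagrams $D,D'$ of the same type can be glued. Put the mirror image of $D$ to the left of $D'$, and in each leg pair the $p$-th open end of $D$ with the $p$-th open end of $D'$. The new pairs are nested and cross no old block. The result $D^*D'$ is therefore a tuple of non-crossing partitions, all of whose blocks have two or three elements.

\begin{lem}\label{Lem:Diagram}
On every finite set of diagrams of the same type, the matrix
\begin{align*}
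\Gamma(D,D')=t^{\#(D^*D')}\,\kappa_{D^*D'}[x,\ldots,x]
\end{align*}
is positive semidefinite.
\end{lem}

\begin{proof}
For each diagram $D$ and each $l\in\N$ we colour the blocks of $D_1,\ldots,D_r$. The $p$-th open end of any leg gets colour $p$. Every other block gets a colour that is used for no open end, no other block and no other pair $(D,l)$. Each vertex $v$ thus receives a tuple $c(v)\in\N^r$. Let $Q_{D,l}$ be the ordered product of the variables $X_{c(v)}$.

If $(D,l)\neq(D',l')$, the kernels of the colours in $Q_{D,l}^*Q_{D',l'}$ are the partitions $D^*D'$. A proper refinement of one of these has a singleton. If $\pi_j$ has a singleton $\{v\}$ then $\kappa_{\bpi}$ is unchanged when $E_j$ is applied to its $v$-th argument, so $\kappa_{\bpi}[x,\ldots,x]=0$. Hence Lemma~\ref{Lem:Basic}(3) gives $\mu_t(Q_{D,l}^*Q_{D',l'})=\Gamma(D,D')$.

The remaining values $\mu_t(Q_{D,l}^*Q_{D,l})$ do not depend on $l$. So for $Q=N^{-1}\sum_D\sum_{l\leq N}z_DQ_{D,l}$ we get
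\begin{align*}
0\leq\mu_t(Q^*Q)=\sum_{D,D'}\overline{z_D}\,z_{D'}\,\Gamma(D,D')+O(1/N),
\end{align*}
and we let $N\to\infty$.
\end{proof}

For centred self-adjoint $a,b$ we have $\kappa_2[a,b]=\langle a,b\rangle$. So if $\bpi$ consists of pairings, $\kappa_{\bpi}[x,\ldots,x]$ is obtained by putting a copy of $K$ at each vertex and contracting the $j$-th legs along the pairs of $\pi_j$. By the Cauchy--Schwarz inequality such a contraction is continuous in $K\in H^{\otimes r}$. The description therefore extends from algebraic tensors to all $x$.

\subsection{Two Legs}

Let $r=2$ and view $K$ as a Hilbert--Schmidt operator from the second leg to the first. Let $\lambda$ be its largest singular value and $m$ the multiplicity of $\lambda$. Then
\begin{align}\label{Eq:Top}
\lambda^{-2L-1}(KK^*)^LK\longrightarrow K_\infty=\sum_{\alpha=1}^m a_\alpha\otimes b_\alpha\qquad(L\to\infty)
\end{align}
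in Hilbert--Schmidt norm, where $(a_\alpha)$ and $(b_\alpha)$ are orthonormal families in $H$.

\begin{prop}\label{Prop:Two}
We have $mt\in\D$. If moreover $x$ lies in the algebraic tensor product, $m=1$ and $\phi(b_1^3)\neq0$, then $t\in\J$.
\end{prop}

\begin{proof}
Given a diagram, replace each vertex $v$ by consecutive vertices $v_0,\ldots,v_{2L}$. Let $v_0$ take the place of $v$ in leg $1$ and $v_{2L}$ take its place in leg $2$. For $0\leq i<L$ add the pair $\{v_{2i},v_{2i+1}\}$ in leg $2$ and the pair $\{v_{2i+1},v_{2i+2}\}$ in leg $1$. The result is a diagram of the same type.

This operation leaves the numbers $\#(D^*D')$ unchanged, and its effect on $\Gamma$ is to replace $K$ by $(KK^*)^LK$. Dividing by $\lambda^{2L+1}$ for each original vertex preserves positive semidefiniteness. By (\ref{Eq:Top}), Lemma~\ref{Lem:Diagram} thus holds with $K_\infty$ in place of $K$ for diagrams without triples. If $x$ is an algebraic tensor then (\ref{Eq:Top}) takes place in a finite-dimensional subspace of the algebraic tensor product, and triples are allowed too.

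For $\rho\in\NC_2(2k)$ let $D_\rho$ have $2k$ vertices, all open in leg $1$ and paired by $\rho$ in leg $2$. Then $D_\rho^*D_\sigma$ consists of $|\rho\vee\sigma|$ cycles. Each cycle contracts to the trace of a power of the projection $K_\infty K_\infty^*$, which is $m$. So the matrices $((mt)^{|\rho\vee\sigma|})$ are positive semidefinite, and $mt\in\D$ by Theorem~\ref{Thm:Gram}(1).

For the second statement let $\rho\in\NC(k)$, and take the vertices $1,1',1'',\ldots,k,k',k''$ in this order. In leg $1$ leave each $p$ open and pair $p'$ with $p''$. In leg $2$ take the triples $\{q'',p,p'\}$, where $q$ is the cyclic predecessor of $p$ in its block of $\rho$ (so $q=p$ for a singleton). These triples are obtained by tripling the points of $\rho$ and cutting each block into cyclic intervals, so they do not cross.

We get a diagram $D_\rho$ whose components correspond to the blocks of $\rho$. Each triple contributes $\kappa_3[b_1,b_1,b_1]=\phi(b_1^3)$ and each pair contributes $1$. The matrix is therefore $(\phi(b_1^3)^{2k}\,t^{|\rho\vee\sigma|})$, and $t\in\J$ by Theorem~\ref{Thm:Gram}(2).
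\end{proof}

\subsection{Three or More Legs}\label{Sec:Three}

Let $r\geq3$. Although each leg of a diagram is non-crossing, three legs are enough to produce every permutation.

Let $H_j$ be the complexification of the support of $K$ in leg $j$, that is, of the closed span of all contractions of $K$ with vectors in the other legs. For $i\neq j$, contract the legs other than $i$ and $j$ with a real orthonormal basis of $H^{\otimes(r-2)}$. This yields real operators $B_\alpha\colon H_j\to H_i$, the \emph{slices} of $K$, with $\sum_\alpha\|B_\alpha\|_2^2=\|K\|^2$. For a Hilbert--Schmidt operator $Y$ on $H_j$ put
\begin{align*}
\Phi_{ij}(Y)=\sum_\alpha B_\alpha YB_\alpha^*.
\end{align*}
As a map from $H_j\otimes H_j$ to $H_i\otimes H_i$ this is $\sum_\alpha B_\alpha\otimes B_\alpha$, the contraction of two copies of $K$ along all legs other than $i$ and $j$. It is Hilbert--Schmidt, it intertwines the flips of the two tensor factors, and $\Phi_{ij}^*=\Phi_{ji}$.

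\begin{rmk}\label{Rmk:Support}
If $Y\geq0$ has support $V\subseteq H_j$, then $\Phi_{ij}(Y)\geq0$ and its support is the closed span of the spaces $B_\alpha V$. By the definition of $H_j$ and $H_i$, this span is non-zero if $V\neq0$, and equals $H_i$ if $V=H_j$.
\end{rmk}

Put $\Theta=\Phi_{32}\Phi_{21}$ and $\Psi=\Theta^*\Theta$. Then $\Psi$ is a positive semidefinite trace class operator, and it is non-zero by Remark~\ref{Rmk:Support}. Let $\lambda$ be its largest eigenvalue and $m$ the multiplicity of $\lambda$.

\begin{prop}\label{Prop:Three}
We have $mt\in\N_0$.
\end{prop}

\begin{proof}
We build diagrams from left to right and regard the open ends in each leg as a stack, with the rightmost on top. Open ends will be added and removed in twos, which we call \emph{tokens}. We use two operations, each of which appends two new vertices $u<u'$.
\begin{itemize}
\item \emph{Creation.} Leave $u,u'$ open in legs $2$ and $3$, and pair them with each other in all other legs.
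\item \emph{The move $j\to i$.} In leg $j$ pair $u$ with the top open end and $u'$ with the next one. In leg $i$ leave $u,u'$ open. In all other legs pair them with each other.
\end{itemize}
Both operations turn diagrams into diagrams. Since $r\geq3$, the vertices $u$ and $u'$ are paired in at least one leg.

Fix $k$. Begin by performing $k$ times a creation followed by the move $2\to1$. Stacks $1$ and $3$ now hold $k$ tokens each. Those on stack $3$ will never be touched.

In a \emph{round} we first carry the $k$ tokens of stack $1$ to stack $3$, one at a time, by the moves $1\to2$, $2\to3$. We then carry them back, one at a time, by $3\to2$, $2\to1$. This restores their order. We may also modify a round by carrying two consecutive tokens to stack $3$ with the moves $1\to2$, $1\to2$, $2\to3$, $2\to3$. The modified round exchanges these two tokens. In either kind of round every token makes the same four moves.

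Adjacent transpositions generate the symmetric group. So for $L\geq k^2$ we can realise any permutation $\sigma$ of the $k$ tokens by exactly $L$ rounds. Call the resulting diagram $D_\sigma$. It has $k$ components, which are identical ladders with $4L+2$ rungs. The $p$-th ladder joins the $p$-th token in leg $3$ to the $\sigma(p)$-th token in leg $1$. Each ladder contracts to the same operator $R\colon H_3\otimes H_3\to H_1\otimes H_1$, which equals $\Psi^L\Theta^*$ up to a flip. In particular $RR^*=\Psi^{2L+1}$.

The components of $D_\sigma^*D_\tau$ correspond to the cycles of $\sigma^{-1}\tau$. A cycle of length $l$ gives a closed chain of $2l$ ladders, with contraction $\Tr(RR^*)^l$. Hence, as $L\to\infty$,
\begin{align*}
\lambda^{-(2L+1)k}\,\Gamma(D_\sigma,D_\tau)=\prod_{C\text{ cycle of }\sigma^{-1}\tau}t\,\Tr(\Psi/\lambda)^{(2L+1)|C|}\longrightarrow(mt)^{\operatorname{cyc}(\sigma^{-1}\tau)},
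\end{align*}
where $\operatorname{cyc}$ counts cycles. The limiting matrix is positive semidefinite by Lemma~\ref{Lem:Diagram}. Testing it on the vector $(\operatorname{sgn}\sigma)_\sigma$ gives
\begin{align*}
0\leq\sum_\sigma\operatorname{sgn}(\sigma)\,(mt)^{\operatorname{cyc}(\sigma)}=mt\,(mt-1)\cdots(mt-k+1).
\end{align*}
This holds for every $k$ only if $mt\in\N_0$.
\end{proof}

To compute $m$ we use the non-commutative Perron--Frobenius argument of \ts{Gross} \cite{Gross}.

\begin{lem}\label{Lem:PF}
If $\Psi^2(Y)$ has support $H_1$ for every non-zero Hilbert--Schmidt operator $Y\geq0$ on $H_1$, then $m=1$.
\end{lem}

\begin{proof}
The $\lambda$-eigenspace is closed under adjoints, so it has an orthonormal basis of self-adjoint operators. Let $Y=Y_+-Y_-$ be one of them. Since $Y$ maximises the quadratic form of $\Psi^2$ and $|Y|$ has the same norm,
\begin{align*}
0\geq\langle|Y|,\Psi^2|Y|\rangle-\langle Y,\Psi^2Y\rangle=4\langle Y_+,\Psi^2Y_-\rangle.
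\end{align*}
By hypothesis this forces $Y_+=0$ or $Y_-=0$. So, up to sign, $Y=\lambda^{-2}\Psi^2(Y)$ is positive with full support. No two such operators are orthogonal.
\end{proof}

\section{Admissible Exponents and Infinite Divisibility}

\subsection{The Admissible Exponents}

Recall the sets $\Lambda_r$ from (\ref{Eq:Lambda}). Matrix algebras $M_d$ carry their normalised trace.

\begin{thm}\label{Thm:Main}
Let $r\geq1$.
\begin{enumerate}
\item If $t\in\Lambda_r$ then, for every $(\A,\phi)$, every family of self-adjoint elements of $\A^{\otimes r}$ has a $t$-th power.
\item No other $t\geq0$ has this property. Indeed $G(a^{\otimes r})=\Lambda_r$ for $a=2^{-1/2}\operatorname{diag}(2,-1,-1)\in M_3$.
\item If $d\geq3$ then $G(x)=\Lambda_2$ for Lebesgue-almost every Hermitian $x\in M_d\otimes M_d$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Integer powers always exist, and the case $r=2$ is Theorem~\ref{Thm:Exist}. For $r=1$ the functional $\mu_t$ is obtained by multiplying all joint free cumulants by $t$. By \cite{NS96}, for $t\geq1$ it is the distribution of the family $(t\,px_ap)$ in the corner of a free projection $p$ of trace $1/t$.

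(2) The matrix $a$ is centred, has variance $1$, and satisfies $a^2=\gamma a+1$ with $\gamma=\phi(a^3)=2^{-1/2}$. Its free cumulants of orders $2,3,4$ are $1,\gamma,\gamma^2-1$. For $r=1$ this gives $\mu_t\big((X^2-\gamma X-t)^2\big)=t^2-t$, which excludes $0<t<1$. For $r=2$ apply Proposition~\ref{Prop:Two}. For $r\geq3$ the spaces $H_j$ are one-dimensional, so Proposition~\ref{Prop:Three} applies with $m=1$.

(3) Choose $x$ according to the standard Gaussian measure. Then $x_{\{1,2\}}$ is a real square matrix of size $d^2-1$ with independent Gaussian entries. Its largest singular value is almost surely simple. The singular vector $b_1$, taken with a random sign, is uniformly distributed on the unit sphere of the traceless Hermitian matrices. For $d\geq3$ the cubic form $b\mapsto\phi(b^3)$ does not vanish identically on that space, so $\phi(b_1^3)\neq0$ almost surely. Lemma~\ref{Lem:Parts} and Proposition~\ref{Prop:Two} give $G(x)\subseteq\Lambda_2$, and (1) gives equality.
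\end{proof}

\begin{rmk}
Positivity is preserved when all the numbers $\phi_{\bpi}$ converge. So part (1) also applies to limits of matrices in tensor distribution, as considered in \cite{NP}.

On the other hand, a non-integer power need not be the array of an element of a tensor product. For the $t$-th power of $a\otimes a$, such an element $y$ would satisfy $\kappa_{\bpi}[y,\ldots,y]=t$ whenever $\bpi\in\NC_2(2k)^2$ has one component. The singular values $\lambda_i$ of $y_{\{1,2\}}$ would then satisfy $\sum_i\lambda_i^{2k}=t$ for all $k$, which forces $t\in\N_0$.
\end{rmk}

\subsection{Infinite Divisibility}

For $a\in\A$ let $a^{[j]}\in\A^{\otimes r}$ be the tensor with $a$ in leg $j$ and $1$ in the other legs.

\begin{thm}\label{Thm:ID}
For a self-adjoint $x\in\A^{\otimes r}$ the following are equivalent:
\begin{enumerate}
\item $G(x)=[0,\infty)$;
\item $G(x)$ contains arbitrarily small positive numbers;
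\item $x=\sum_{j=1}^ra_j^{[j]}$ with self-adjoint $a_j\in\A$ whose distributions are $\boxplus$-infinitely divisible.
\end{enumerate}
Moreover, if $x_I\neq0$ for some $I$ with $|I|\geq3$, then $G(x)\subseteq m^{-1}\N_0$ for some $m\in\N$.
\end{thm}

\begin{proof}
The last statement follows from Lemma~\ref{Lem:Parts} and Proposition~\ref{Prop:Three}. Clearly (1) implies (2).

Assume (2). Neither $\D$ nor $\N_0$ meets $(0,1)$. So Lemma~\ref{Lem:Parts} and Propositions~\ref{Prop:Two} and~\ref{Prop:Three} show that $x_I=0$ whenever $|I|\geq2$. Thus $x$ is a constant plus a sum of terms $x_{\{j\}}=a_j^{[j]}$. By Lemma~\ref{Lem:Parts} again, the law of $a_j$ has free convolution powers of arbitrarily small order $t>0$. If $t\leq1/n$, raising such a power to the order $1/(nt)\geq1$ yields an $n$-th root. So $a_j$ is $\boxplus$-infinitely divisible. Absorbing the constant in $a_1$ gives (3).

Assume (3) and let $t\geq0$. Choose, in some tracial von Neumann algebra, self-adjoint $a_{j,t}$ whose free cumulants are $t$ times those of $a_j$. The joint moments of the array of $\sum_ja_{j,t}^{[j]}$ are polynomials in $t$. By Lemma~\ref{Lem:Basic}(2) they agree for $t\in\N$ with the functional $\mu_t$ of the array of $x$. Hence they agree for all $t$, and $\mu_t$ is positive.
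\end{proof}

\section{The Signature of the Free Brownian Bridge}

\subsection{The Signature as a Tensor}

Let $\mathcal K$ be the space of real functions in $L^2[0,1]$ with mean zero, and $P$ the orthogonal projection onto $\mathcal K$. Let $(s(f))_{f\in\mathcal K}$ be a semicircular family in $\A$ as in Proposition~\ref{Prop:Semi}. We use $s$ to identify $\mathcal K$ with a subspace of $H$. The vectors $b_u=P1_{[0,u]}$ satisfy $\langle b_u,b_v\rangle=u\wedge v-uv$, so $\beta(u)=s(b_u)$ is a free Brownian bridge on $[0,1]$.

For orthonormal $f_i$ and operators $y_i$, the Fock representation gives $\|\sum_is(f_i)\otimes y_i\|\leq2(\sum_i\|y_i\|^2)^{1/2}$. By induction $s^{\otimes r}$ extends to a map from the Hilbert space $\mathcal K^{\otimes r}$ to $\A^{\otimes r}$ of norm at most $2^r$. Consequently the Riemann sums for the $r$-th component of the signature converge in operator norm, and
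\begin{align*}
S_r=\int_{0<u_1<\cdots<u_r<1}\dd\beta(u_1)\otimes\cdots\otimes\dd\beta(u_r)=s^{\otimes r}\big(P^{\otimes r}1_{\{u_1<\cdots<u_r\}}\big).
\end{align*}
Each $S_r$ is self-adjoint and fully centred, and $S_1=0$.

\subsection{The Second Component and Meanders}

Expanding $Z=S_2$ in the trigonometric basis gives (\ref{Eq:Z}). So its singular values are the numbers $(2\pi n)^{-1}$, each with multiplicity two.

A pair $(\rho,\sigma)\in\NC_2(2k)^2$ is a meander with possibly several loops, and the loops are the blocks of $\rho\vee\sigma$. Only such pairs contribute to the moments of $Z$. A loop $C$ contracts to the sum of the $|C|$-th powers of the singular values. Therefore, with $2k$ arguments,
\begin{align}\label{Eq:Meander}
\mu_t[Z,\ldots,Z]=(2\pi)^{-2k}\sum_{\rho,\sigma\in\NC_2(2k)}\ \prod_{C\in\rho\vee\sigma}2t\,\zeta(|C|),
\end{align}
where $\zeta$ is the Riemann zeta function. At $t=1$ these are the even moments of $Z$.

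\begin{thm}\label{Thm:Z}
We have $G(Z)=\{\cos(\pi/n)\colon n=2,3,\ldots\}\cup[1,\infty)$.
\end{thm}

\begin{proof}
The claim is that $t\in G(Z)$ if and only if $2t\in\D$. Necessity is Proposition~\ref{Prop:Two} with $m=2$.

For sufficiency let $Z'=(2\pi)^{-1}\sum_nn^{-1}\xi_n\otimes\eta_n$. It has the same singular values as $Z$, each with multiplicity one. So $\kappa_{\bpi}[Z,\ldots,Z]=2^{\#\bpi}\kappa_{\bpi}[Z',\ldots,Z']$ for all $\bpi$. By Lemma~\ref{Lem:Basic}(3), the functional $\mu_t$ of the array of $Z$ is the functional $\mu_{2t}$ of the array of $Z'$. The latter is positive for $2t\in\D$ by Proposition~\ref{Prop:Semi}.
\end{proof}

In particular (\ref{Eq:Meander}) gives the even moments of a compactly supported symmetric probability measure for each of these $t$. The array of $Z$ has a convolution square root, and no $n$-th root for any $n\geq3$.

\subsection{The Higher Components}

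\begin{thm}\label{Thm:Sr}
For every $r\geq3$ we have $G(S_r)=\N_0$.
\end{thm}

\begin{proof}
By Proposition~\ref{Prop:Three} it is enough to check that $S_r\neq0$ and that the hypothesis of Lemma~\ref{Lem:PF} holds.

We first describe the slices. For $g\in L^2[0,1]$ define an operator on the complexification $\mathcal K_\C$, and its transpose, by
\begin{align*}
B_gf=\int_0^1b_u\,g(u)f(u)\,\dd u,\qquad B_g^Th=P\big(u\mapsto g(u)\langle h,b_u\rangle\big).
\end{align*}
Both depend linearly and continuously on $g$. Let $\mathcal G_0=\{1\}$, and let $\mathcal G_{j+1}$ consist of the functions $u\mapsto\int_u^1hg$ with $h\in\mathcal K$ and $g\in\mathcal G_j$. Contracting legs $3,\ldots,r$ of $S_r$ with vectors of $\mathcal K$ produces exactly the operators $B_g$ from leg $2$ to leg $1$ with $g\in\mathcal G_{r-2}$.

The span of $\mathcal G_{j+1}$ is dense in $L^2[0,1]$ for every $j\geq0$. Indeed, let $f$ be orthogonal to it and put $F(v)=\int_0^vf$. For $g\in\mathcal G_j$, Fubini's theorem gives $\int_0^1hgF=0$ for all $h\in\mathcal K$. So the continuous function $gF$ is constant, and it vanishes because $F(0)=0$. If $j=0$ this says that $F=0$. If $j\geq1$ it shows that $F$ is orthogonal to $\mathcal G_j$, so $F=0$ by induction. In both cases $f=0$.

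Hence every $B_g$ with $g\in L^2[0,1]$ lies in the closed span of the slices from leg $2$ to leg $1$. In particular $S_r\neq0$. Together with Remark~\ref{Rmk:Support} this has two consequences.

(a) \emph{If $Y\geq0$ is non-zero on $H_2$, the support of $\Phi_{12}(Y)$ contains some $b_u$ with $0<u<1$.} Take $f\neq0$ in the support of $Y$. Choose $u\in(0,1)$ such that $\int_J|f|^2>0$ for every open interval $J$ containing $u$. With $g=\bar f1_J/\int_J|f|^2$, the vector $B_gf$ is an average of the $b_v$ over $v\in J$. It tends to $b_u$ as $J$ shrinks.

(b) \emph{If the support of $Y\geq0$ on $H_1$ contains such a $b_u$, then $\Phi_{21}(Y)$ has full support.} The function $v\mapsto\langle b_u,b_v\rangle$ is strictly positive on $(0,1)$. So the vectors $B_g^Tb_u$, $g\in L^2[0,1]$, are dense in $\mathcal K_\C$.

Now let $Y\geq0$ be non-zero on $H_1$. By Remark~\ref{Rmk:Support} and (a), the support of $\Psi(Y)=\Phi_{12}\Phi_{23}\Phi_{32}\Phi_{21}(Y)$ contains some $b_u$ with $0<u<1$. By (b), $\Phi_{21}\Psi(Y)$ has full support. By Remark~\ref{Rmk:Support} so has $\Psi^2(Y)$. Thus $m=1$, and Proposition~\ref{Prop:Three} completes the proof.
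\end{proof}

\end{document}
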